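# Calibrated scaled sparse linear regression

Claude

*Autonomous unpublished manuscript*

## Summary

The scaled lasso estimates the noise level of an $s$-sparse linear model with $n$ observations and $p$ variables. Under a compatibility condition, its relative distance from an oracle estimator is of order $(s/n)\log p$. We use a smaller penalty, which allows substantial overfitting, and determine the scale by matching the minimum penalized loss to its mean under pure noise. For Gaussian errors, $p\ge n$ and every fixed design, this reduces the distance to order $(s/n)\log\{ep/\min(s^2,n)\}$, without knowledge of $s$. The new rate is minimax for $s\le n^{1/2}$, and for larger $s$ it is minimax at exponentially small error probabilities. It follows that efficient, asymptotically normal estimation of the noise level is possible for all designs if and only if $s\log(ep/n)=o(n^{1/2})$. A path algorithm attains the rate in polynomial time under a sparse Riesz condition. A convex version improves the scaled lasso bound under the compatibility condition alone.

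## 1. Introduction

The subject of this paper is the estimation of the noise level $\sigma$ in a linear model with $n$ observations, $p$ variables and $s$ nonzero coefficients. The noise level sets the scale of penalties, tests and confidence intervals. An oracle who knew the coefficients would use the root mean square $\sigma^*$ of the errors. We ask how closely $\sigma^*$ can be approximated from the data when the design is fixed and otherwise arbitrary.

Our starting point is Theorem 2 of Sun & Zhang (2012) on the scaled lasso, which is equivalent to the square-root lasso of Belloni et al. (2011). Under a compatibility condition, that theorem bounds the relative error by a multiple of $(s/n)\log p$, and gives asymptotic normality with the efficient variance when $s\log p=o(n^{1/2})$. Sun & Zhang (2013) reduced the logarithm to $\log(ep/s)$ by lowering the penalty. Related bounds for prediction and coefficient estimation are due to Bellec et al. (2018) and Derumigny (2018) and, for prediction with arbitrary designs, to Baraud et al. (2009). To our knowledge, $(s/n)\log(ep/s)$ is the best order available for general fixed designs. For $p\ge n$ it does not weaken the condition for asymptotic normality, since $\log(ep/s)\ge(\log p)/2$ when $s\le n^{1/2}$.

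More is known for special designs. Comminges et al. (2021) found the minimax rate for an orthogonal design with $p=n$, where root-$n$ estimation is possible up to $s\asymp n^{1/2}$. Dicker (2014) treated Gaussian designs with known or estimable covariance. Carpentier et al. (2022) obtained the factor $\log(1+p^{1/2}/s)$ for estimating the signal strength when the design has independent entries. For the proportion of explained variation, Verzelen & Gassiat (2018) proved a lower bound containing $(s/n)\log(1+p/s^2)$. They suggested that it is sharp, and remarked that the natural construction from marginal correlations does not seem to extend easily to a general covariance.

In this paper we prove an oracle inequality with the rate

$$
r_n(s)=\frac sn\log\frac{ep}{\min(s^2,n,p)}\tag{1}
$$

for every design. The fixed-design analyses above choose the penalty so that little noise is fitted. We allow a penalty low enough to fit a small constant fraction of the noise. This is harmless for two reasons: the amount fitted is concentrated around a computable number, and adding a signal changes the minimum penalized loss by no more than the penalty of that signal. We also give matching lower bounds and polynomial-time procedures. The gain is logarithmic, and it changes the order of the error when $\min(s^2,n)=p^{1-o(1)}$. For example, when $p\asymp n$ the condition for efficiency improves from $s=o(n^{1/2}/\log n)$ to $s=o(n^{1/2})$, which cannot be weakened.

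Several ingredients have precedents. Yu & Bien (2019) estimated $\sigma^2$ by the minimum value of the lasso criterion, at a penalty level that dominates the noise. Zhang & Zhang (2012) used subadditivity to analyse concave penalties. Calibrating a scale equation at the normal law is standard in robust regression (Rousseeuw & Yohai, 1984), and Hayakawa (2020) matched the lasso residual to an asymptotic prediction for random designs.

For a vector $v$, we write $|v|_q$ for its $\ell_q$ norm, $|v|_0$ for its number of nonzero entries and $v_T$ for its restriction to an index set $T$. The design $X$ has columns $x_1,\ldots,x_p$, normalized to $|x_j|_2^2=n$, and $P_T$ is the orthogonal projection onto the span of $\{x_j:j\in T\}$. Under $\mathrm{pr}_{\beta,\sigma}$, the response is $y\sim N(X\beta,\sigma^2I_n)$.

## 2. A calibrated algorithm

Let $\rho$ be a nondecreasing concave function on $[0,\infty)$, possibly with a jump at zero, such that

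$$
\rho(0)=0,\qquad \rho(\alpha/2)\ge\alpha^2/2\quad\text{for some }0<\alpha\le1 .\tag{2}
$$

We may take $\alpha=1$ for the $\ell_1$ penalty $\rho(x)=x$, the capped $\ell_1$ penalty $\min(x,1/2)$ and the $\ell_0$ penalty $I(x>0)/2$. For the minimax concave penalty $\rho(x)=\int_0^x(1-z/\gamma)_+\,dz$ with $\gamma\ge1$ (Zhang, 2010), we may take $\alpha=4\gamma/(4\gamma+1)$. Given a penalty level $\lambda_0>0$, define

$$
J(b)=2\lambda_0^2\sum_{j=1}^p\rho(|b_j|/\lambda_0),\qquad Q(u,b)=|u-Xb|_2^2/n+J(b),\qquad F(u)=\inf_bQ(u,b).
$$

The reduction in loss obtained by fitting the response $u$ is

$$
D(u)=|u|_2^2/n-F(u)=\sup_b\{2u'Xb/n-|Xb|_2^2/n-J(b)\}.\tag{3}
$$

The calibrated estimator of the noise level is

$$
\hat\sigma=\inf\{\sigma>0:F(y/\sigma)\le1-a\}.\tag{4}
$$

The constant $a$ is computed from $N(0,I_n)$ vectors $g_1,g_2,\ldots$, independent of each other and of the data:

$$
a=E\,D(g_1)\qquad\text{or}\qquad a=B^{-1}\sum_{l=1}^BD(g_l).\tag{5}
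$$

Our results hold for either choice and for every $B\ge1$, so a single simulated vector is enough. Without a penalty, and for a design of rank $p<n$, the first choice gives $a=p/n$, and $\hat\sigma^2$ is the usual unbiased estimator. Thus $a$ is a degrees-of-freedom adjustment, like the constant $a$ in the iteration of Sun & Zhang (2012). Their scale equation uses the residual sum of squares alone. Keeping the penalty in the equation gives the first property below.

**Proposition 1.** *For all $u\in\mathbb R^n$ and $w\in\mathbb R^p$,*

$$
|F(u+Xw)-F(u)|\le J(w).\tag{6}
$$

*The function $D$ is convex, with $0\le D(u)\le|u|_2^2/n$. Both $F(\theta u)$ and $D(\theta u)$ are nondecreasing in $\theta\ge0$. The estimator (4) is scale equivariant in $y$.*

For the $\ell_1$ penalty, (4) is found by bisection, with one lasso problem at each step. For the minimax concave penalty we follow a path with warm starts, in the manner of Wang et al. (2014). Given a vector $z$ and a number $\sigma_0\ge|z|_2$, put $\sigma_i=\sigma_0(1+1/n)^{-i}$, $u_i=z/\sigma_i$ and $b^{(0)}=0$. For $i\ge1$, start from $(1+1/n)b^{(i-1)}$ and repeat

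$$
b\leftarrow\mathcal S_{\lambda_0/p}\big[b+\{X'(u_i-Xb)/n+\psi(b)\}/p\big].\tag{7}
$$

Here $\mathcal S_\lambda$ is coordinatewise soft thresholding at $\lambda$, and $\psi_j(b)=\mathrm{sgn}(b_j)\min(|b_j|/\gamma,\lambda_0)$. Stop after the first step of Euclidean length at most $(\gamma n)^{-1/2}/(2p)$, call the result $b^{(i)}$, and set $Q_i=Q(u_i,b^{(i)})$.

The path is run twice. The first run has $z=g_1$, with $\sigma_0$ the smallest nonnegative integer power of $1+1/n$ that is at least $|g_1|_2$. It ends at $\sigma_i=1$ and returns $\tilde a=|g_1|_2^2/n-Q_i$. The second run has $z=y$ and $\sigma_0=|y|_2$. It returns the first $\sigma_i$ with $Q_i>1-\tilde a$, which we denote by $\hat\sigma^{(\mathrm{path})}$.

## 3. Theoretical results

### 3.1. Analysis of the calibrated estimator

Write $y=X\beta^*+\varepsilon$, $\sigma^*=|\varepsilon|_2/n^{1/2}>0$ and $u^*=\varepsilon/\sigma^*$. We first recall the result to be improved. The scaled lasso $(\hat\beta^{(\mathrm{sl})},\hat\sigma^{(\mathrm{sl})})$ minimizes $|y-X\beta|_2^2/(2n\sigma)+\sigma/2+\lambda_1|\beta|_1$. For $\xi>1$, let

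$$
\kappa(\xi,T)=\min\Big\{\frac{|T|^{1/2}|Xv|_2}{n^{1/2}|v_T|_1}:|v_{T^c}|_1\le\xi|v_T|_1,\ v\ne0\Big\},
$$

$$
\mu(\lambda,\xi)=(\xi+1)\min_T\inf_{0<\nu<1}\max\Big[\frac{|\beta^*_{T^c}|_1}{\nu},\frac{\lambda|T|}{2(1-\nu)\kappa^2\{(\xi+\nu)/(1-\nu),T\}}\Big],
$$

and $\tau_*^2=\lambda_1\mu(\sigma^*\lambda_1,\xi)/\sigma^*$. Theorem 2 of Sun & Zhang (2012) states that if $\tau_*<1$ and

$$
|X'u^*|_\infty/n\le(1-\tau_*^2)\lambda_1(\xi-1)/(\xi+1),\tag{8}
$$

then

$$
\max\Big(1-\frac{\hat\sigma^{(\mathrm{sl})}}{\sigma^*},1-\frac{\sigma^*}{\hat\sigma^{(\mathrm{sl})}}\Big)\le\tau_*^2,\qquad
|\hat\beta^{(\mathrm{sl})}-\beta^*|_1\le\frac{\sigma^*\tau_*^2}{\lambda_1(1-\tau_*^2)}.\tag{9}
$$

To secure (8) one takes $\lambda_1\asymp\{(\log p)/n\}^{1/2}$. Then $\tau_*^2\lesssim|\beta^*|_0(\log p)/n$ if the compatibility factor $\kappa$ is bounded away from zero.

We use the loss $|\log(\hat\sigma/\sigma^*)|$, which dominates the loss in (9). The role of $\tau_*^2$ is taken by

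$$
\tau=J(\beta^*/\sigma^*)=2\lambda_0^2\sum_{j=1}^p\rho\{|\beta_j^*|/(\sigma^*\lambda_0)\},\tag{10}
$$

which does not involve the design. Our first theorem is deterministic.

**Theorem 1.** *Let $\hat\sigma$ be given by (4) with any real $a$. For $\zeta>1$, set $\delta=\tau+|D(u^*)-a|$ and $\omega=2D(\zeta u^*)/(\zeta-1)$. If $\delta+\omega<1$ and $\delta<(\zeta-1)/2$, then*

$$
|\log(\hat\sigma/\sigma^*)|\le\frac{\delta}{2-2\delta-\omega}.\tag{11}
$$

The null consistency condition of Zhang & Zhang (2012) is $D(\zeta u^*)=0$. For the $\ell_1$ penalty this means $|X'u^*|_\infty/n\le\lambda_0/\zeta$, a condition of the form (8). Theorem 1 asks only that $D(\zeta u^*)$ be below a constant. Moreover, the overfit $D(u^*)$ enters the numerator of (11) only through its deviation from $a$. At the penalty level in the next theorem, the overfit is at most of order $k/n$, while its deviation is at most of order $k^{1/2}/n$.

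**Theorem 2.** *For each $A>1$ there are constants $0<c<1$ and $C$, depending only on $A$, with the following property. Let $X$ be any design, $0<k\le p$, $t\ge1$ and $k+t\le cn$. Let $\hat\sigma$ be given by (4) and (5) with*

$$
\lambda_0=(A/\alpha)\{(2/n)\log(ep/k)\}^{1/2}.\tag{12}
$$

*There is an event $\Omega$, determined by $\varepsilon/\sigma$ and the simulated vectors, with $\mathrm{pr}_{\beta^*,\sigma}(\Omega)\ge1-5e^{-t}$, on which $\tau\le c$ implies*

$$
|\log(\hat\sigma/\sigma^*)|\le A\tau/2+C\{(kt)^{1/2}+t\}/n .\tag{13}
$$

*The same bound holds on $\Omega$ if $a$ is changed by at most $1/n$.*

For the $\ell_0$ or capped $\ell_1$ penalty and $|\beta^*|_0\le s$, the first term in (13) is at most $A^3(s/n)\log(ep/k)$. The choice $k=\min(s^2,cn/2,p)$ therefore gives the rate (1). For $p\ge n$, the choice $k=cn/2$ does not involve $s$, and gives

$$
\hat\sigma/\sigma-1=O_P\{n^{-1/2}+(s/n)\log(ep/n)\}
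$$

whenever $(s/n)\log(ep/n)$ is below a constant.

Like (9), the theorem allows many small coefficients. Averaging over sign vectors supported on $T$ shows that $\kappa\le1$, so $\mu(\lambda,\xi)\ge2\sum_j\min(|\beta_j^*|,\lambda/2)$. For the capped $\ell_1$ penalty and $\lambda_0\le\lambda_1$, it follows that $\tau\le(\lambda_0/\lambda_1)\tau_*^2$ for every $X$ and $\beta^*$. For the $\ell_1$ penalty, $\tau=2\lambda_0|\beta^*|_1/\sigma^*$. When $p\ge n$, this replaces $\log p$ by $\log(ep/n)$ in the rate of Yu & Bien (2019).

The parameter $k$ can be chosen from the data by a version of the method of Lepski (1991). Suppose that $\rho$ is bounded, and fix $t\ge1$. Let $k_i=4^i$ and $\ell_i=\log(ep/k_i)$ for $i=0,\ldots,I$, where $I$ is the largest integer with $k_I\le\min(p,cn/2)$. Let $\hat\sigma_i$ be the estimator in Theorem 2 with $k=k_i$, and put

$$
d_i=C_0t2^i\ell_i/n,\qquad C_0=2A^3\rho(\infty)/\alpha^2+4C .
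$$

Starting from $\bar\sigma_0=\hat\sigma_0$, define

$$
\bar\sigma_i=\min\{\max(\bar\sigma_{i-1},\hat\sigma_ie^{-d_i}),\ \hat\sigma_ie^{d_i}\},\qquad\bar\sigma=\bar\sigma_I .\tag{14}
$$

**Theorem 3.** *There are positive constants $c'$ and $C'$, depending only on $(A,\rho,\alpha)$, such that for every design, every $\sigma>0$, every integer $s\ge1$ with $t\,r_n(s)\le c'$ and every $\beta^*$ with $|\beta^*|_0\le s$,*

$$
\mathrm{pr}_{\beta^*,\sigma}\big\{|\log(\bar\sigma/\sigma^*)|>C't\,r_n(s)\big\}\le3e^{-t}\min(1,n/p).
$$

When $p/n\to\infty$, the single estimator with $t=1$ thus attains (1), whatever the value of $s$ in this range, with probability tending to one.

### 3.2. Lower bounds and asymptotic normality

A design satisfies the sparse Riesz condition of order $m$ (Zhang & Huang, 2008) if, for constants $0<\kappa_-\le1\le\kappa_+$,

$$
\kappa_-|b|_2^2\le|Xb|_2^2/n\le\kappa_+|b|_2^2\qquad\text{whenever }|b|_0\le m .\tag{15}
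$$

The next theorem shows that (1) cannot be improved even for such designs. Its proof uses the second moment calculation of Ingster et al. (2010), Verzelen (2012) and Verzelen & Gassiat (2018). We keep track of the error probability, as in Brown & Low (1996), and take $\sigma^*$ as the target.

**Theorem 4.** *Let $1\le s\le m\le p$ be integers with $m\log(ep/m)\le n/200$. Let $0<t\le s$ and $r=s\log(1+pt/s^2)/(40n)$. There is a design satisfying (15) with $\kappa_-=1/4$ and $\kappa_+=4$ for which the following holds. If an estimator $\tilde\sigma$, possibly randomized, satisfies*

$$
\mathrm{pr}_{0,1}\{|\log(\tilde\sigma/\sigma^*)|\ge r\}\le e^{-2t}/256,\tag{16}
$$

*then $\mathrm{pr}_{\beta^*,\sigma}\{|\log(\tilde\sigma/\sigma^*)|\ge r\}\ge1/8$ for some $\sigma>0$ and some $\beta^*$ with $|\beta^*|_0=s$.*

Suppose that $s\log(ep/s)/n$ is below a small constant, $1\le t\le s$ and $s^2\le t\min(n,p)$. Apply Theorem 2 with the $\ell_0$ penalty, $k=cs^2/(2t)$, and $2t+8$ in place of $t$. Together with Theorem 4, this shows that the smallest error bound valid with probability $1-e^{-2t}/256$, uniformly over designs, noise levels and $s$-sparse vectors, is of exact order

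$$
(s/n)\log(ept/s^2).
$$

Taking $t=1$ shows that $r_n(s)$ is the minimax rate for $s^2\le\min(n,p)$. For $p\ge n$ and $s>n^{1/2}$, taking $t=s^2/n$ shows that $r_n(s)$ is the minimax rate at error probability $\exp(-2s^2/n)/256$.

We can now identify when the limit theorem of Sun & Zhang (2012) is attainable. All parameters may depend on $n$.

**Corollary 1.** *Let $p\ge n\to\infty$, $\log p=o(n)$ and $1\le s\le p$. There exist estimators $\tilde\sigma$ such that*

$$
n^{1/2}(\tilde\sigma/\sigma-1)\to N(0,1/2)\tag{17}
$$

*in distribution under $\mathrm{pr}_{\beta^*,\sigma}$, for all sequences $(X,\beta^*,\sigma)$ with $|\beta^*|_0\le s$, if and only if*

$$
s\log(ep/n)=o(n^{1/2}).\tag{18}
$$

*Under (18), the estimator (14) satisfies (17) if $t\to\infty$ slowly enough, and also with $t=1$ if $p/n\to\infty$.*

### 3.3. Estimation in polynomial time

For a bounded penalty and an arbitrary design, evaluating $F$ may require a search over all models. We give two ways to avoid this. The first applies (4) to the residual of the scaled lasso. It needs no sample splitting, because the event $\Omega$ does not involve the coefficient vector.

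**Corollary 2.** *In the setting of Theorem 2, take $\rho(x)=x$ and replace $y$ in (4) by $y-X\hat\beta^{(\mathrm{sl})}$. Suppose that $\Omega$ and (8) hold, $\tau_*<1$ and $2(\lambda_0/\lambda_1)\tau_*^2/(1-\tau_*^2)\le c$. Then*

$$
|\log(\hat\sigma/\sigma^*)|\le\frac{A\lambda_0}{\lambda_1}\,\frac{\tau_*^2}{1-\tau_*^2}+C\,\frac{(kt)^{1/2}+t}{n}.
$$

This procedure solves only convex problems and adds no design condition to those of Sun & Zhang (2012). It multiplies their bound by a factor of order $\{\log(ep/k)/\log p\}^{1/2}$, at the cost of the last term. For $p\ge n$ and a compatibility factor bounded away from zero, letting $k/n\to0$ slowly gives (17) whenever $s\{\log p\,\log(ep/n)\}^{1/2}=o(n^{1/2})$.

The second way attains the full rate under (15).

**Theorem 5.** *Suppose that (15) holds. Use the minimax concave penalty with $\gamma\ge2/\kappa_-$, and the level (12) with $A\ge25$ and $0<k\le p$. There is a constant $c_1>0$, depending only on $(A,\gamma,\kappa_+)$, such that the following holds if $|\beta^*|_0\le s$, $t\ge1$, $s+k+t\le c_1m$ and $s\log(ep/k)\le c_1n$. With probability at least $1-7e^{-t}$ under $\mathrm{pr}_{\beta^*,\sigma}$,*

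$$
|\log(\hat\sigma^{(\mathrm{path})}/\sigma^*)|\le A\gamma\lambda_0^2s/2+(C+1)\{(kt)^{1/2}+t\}/n,
$$

*and the algorithm takes $O\{\gamma np\log(n+|y|_2/\sigma)\}$ steps of the form (7).*

Let $p\ge n$ and suppose that (15) holds with $m\asymp n/\log(ep/n)$. This is the case with high probability for Gaussian designs with a well-conditioned covariance matrix. For $k\asymp\min(s^2,m)$, the bound in Theorem 5 is then of order $r_n(s)$. Theorem 4 supplies the matching lower bound within this class of designs.

## 4. Discussion

The probabilistic input to our upper bounds is a result on penalized least squares applied to pure noise of known scale. It needs no relation between $k$ and $n$, and we state it separately.

**Theorem 6.** *Let $X$ be any design, $A>1$ and $0<k\le p$. Let $\lambda_0$ be given by (12) and $a$ by (5), and let $g\sim N(0,I_n)$ be independent of $a$. Then*

$$
E\exp\{nD(A^{1/2}g)/(2A^2)\}\le\exp\{Ak/(A-1)\}.\tag{19}
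$$

*Moreover, for a constant $C_A$ depending only on $A$ and for all $t>0$,*

$$
\mathrm{pr}\big[n|D(g)-a|>C_A\{(kt)^{1/2}+t\}\big]\le2e^{-t}.\tag{20}
$$

This has a consequence for known $\sigma$. Use the $\ell_0$ penalty with $k=s^2\le p$. By (3), (6) and (20), the statistic $n\sigma^2\{D(y/\sigma)-a\}$ estimates $|X\beta^*|_2^2$ with error $O_P\{\sigma|X\beta^*|_2+\sigma^2s\log(ep/s^2)\}$. The rate that Collier et al. (2017) found for the sparse sequence model is therefore attainable for every design.

Theorem 1 makes no distributional assumption, but the calibration (5) uses the error law. Some such knowledge is necessary. For an orthogonal design with $p=n$ and an unknown sub-Gaussian error law, the minimax rate contains the term $(s/n)\log(en/s)$ (Comminges et al., 2021).

Two questions remain open. First, we have not determined the rate at a fixed confidence level when both $s\gg n^{1/2}$ and $s\ge p^{1/2-o(1)}$. For the orthogonal design, Comminges et al. (2021) gain a further logarithmic factor in that range, and we do not know whether this is possible for all designs. Second, we do not know whether the full rate (1) can be attained in polynomial time under the compatibility condition alone.

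## Appendix

We prove Proposition 1, Theorem 6, Theorems 1–4, the two corollaries and Theorem 5, in that order.

**Proof of Proposition 1.** A nondecreasing concave function with $\rho(0)=0$ is subadditive, and satisfies $\rho(\theta x)\le\max(\theta,1)\rho(x)$ for $\theta\ge0$. Hence

$$
J(b+w)\le J(b)+J(w),\qquad J(\theta b)\le\max(\theta,1)J(b).\tag{A1}
$$

Thus $Q(u+Xw,b+w)\le Q(u,b)+J(w)$. Taking the infimum over $b$ gives one half of (6). The other half follows on replacing $(u,w)$ by $(u+Xw,-w)$.

By (3), $D$ is a supremum of affine functions, and $0\le F(u)\le Q(u,0)$ gives the bounds on $D$. A nonnegative convex function that vanishes at zero is nondecreasing along rays. The monotonicity of $F$ follows from $Q(\theta u,\theta b)\le Q(u,b)$ for $0\le\theta\le1$. Equivariance follows from (4) and $F(-u)=F(u)$. ∎

The proof of Theorem 6 uses three known inequalities for $g\sim N(0,I_n)$. The inequality of Šidák (1967) states that, for any vectors $v_j$ and any $z>0$,

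$$
\mathrm{pr}\big(\max_j|v_j'g|\le z\big)\ge\prod_j\mathrm{pr}(|v_j'g|\le z).\tag{A2}
$$

The Maurey–Pisier inequality (Pisier, 1986, Theorem 2.2) gives, for an integrable locally Lipschitz function $f$ and real $\theta$,

$$
E\exp[\theta\{f(g)-Ef(g)\}]\le E\exp\{\pi^2\theta^2|\nabla f(g)|_2^2/8\}.\tag{A3}
$$

Finally, for $A>1$ and a closed set $\mathcal K$ of positive measure,

$$
E\exp\{\mathrm{dist}^2(g,\mathcal K)/(2A)\}\le\mathrm{pr}(g\in\mathcal K)^{-1/(A-1)}.\tag{A4}
$$

This is obtained as in Maurey (1991). Let $\varphi$ be the density of $g$ and $\vartheta=1/A$. For $x\in\mathbb R^n$ and $z\in\mathcal K$,

$$
\varphi\{(1-\vartheta)x+\vartheta z\}=\varphi(x)^{1-\vartheta}\varphi(z)^{\vartheta}e^{\vartheta(1-\vartheta)|x-z|_2^2/2}\ge\big\{\varphi(x)e^{\vartheta\,\mathrm{dist}^2(x,\mathcal K)/2}\big\}^{1-\vartheta}\varphi(z)^\vartheta ,
$$

and the Prékopa–Leindler inequality gives (A4).

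**Proof of Theorem 6.** Put $K=A^{1/2}$, $M=A/(A-1)$, $q=k/(ep)\le1/e$ and $\lambda=\alpha\lambda_0/K$, so that $e^{-n\lambda^2/2}=q^A$.

(i) By (2) and concavity, $\rho(x)\ge\min(\alpha x,\alpha^2/2)$. Therefore $J(Kb)/K^2\ge\sum_j\min(2\lambda|b_j|,\lambda^2)$. Replacing $b$ by $Kb$ in (3) gives

$$
nD(Kg)/A\le\max_T\Big[\sup_b\{2g'Xb-|Xb|_2^2-2n\lambda|b_{T^c}|_1\}-n\lambda^2|T|\Big].\tag{A5}
$$

Fix $T$, let $\mathcal K_T=\{z:\max_j|x_j'(I_n-P_T)z|\le n\lambda\}$, and write $Xb=v_1+v_2$ with $v_1=P_TXb$. Then $2g'v_1-|v_1|_2^2\le|P_Tg|_2^2$. For $z\in\mathcal K_T$ we have $z'v_2\le n\lambda|b_{T^c}|_1$, so

$$
2g'v_2-|v_2|_2^2-2n\lambda|b_{T^c}|_1\le2(g-z)'v_2-|v_2|_2^2\le|g-z|_2^2 .
$$

The supremum in (A5) is thus at most $|P_Tg|_2^2+\mathrm{dist}^2(g,\mathcal K_T)$. These two terms are independent, because the second depends only on $(I_n-P_T)g$.

The first term is chi-squared with at most $|T|$ degrees of freedom, so $E\exp\{|P_Tg|_2^2/(2A)\}\le M^{|T|/2}$. Each variable $x_j'(I_n-P_T)g$ has variance at most $n$, and so exceeds $n\lambda$ in absolute value with probability at most $q^A\le q$. By (A2), $\mathrm{pr}(g\in\mathcal K_T)\ge(1-q)^p$. We bound the maximum in (A5) by a sum over models, as in Birgé & Massart (2001), and apply (A4):

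$$
E\exp\Big\{\frac{nD(Kg)}{2A^2}\Big\}\le(1-q)^{-p/(A-1)}\sum_T(qM^{1/2})^{|T|}\le\exp(1.3Mpq+Mpq)\le e^{Mk}.
$$

Here we used $-\log(1-q)\le1.3q$ and $pq=k/e$. This proves (19).

(ii) Fix $u$, and choose $b_l$ so that $V_l=2u'Xb_l/n-|Xb_l|_2^2/n-J(b_l)$ is nonnegative and tends to $D(u)$. By (3),

$$
D(Ku)\ge KV_l+(K-1)\{|Xb_l|_2^2/n+J(b_l)\}\ge(K-1)|Xb_l|_2^2/n .
$$

Also, $nD(v)\ge nV_l+2(v-u)'Xb_l$ for all $v$. Any limit point of the bounded sequence $2Xb_l$ is therefore a subgradient of $f=nD$ at $u$. The finite convex function $f$ is locally Lipschitz, and we have shown that almost everywhere

$$
|\nabla f(u)|_2^2\le4nD(Ku)/(K-1).
$$

Let $C_1=\pi^2A^2/(K-1)$. For $C_1\theta^2\le1$, (A3), Jensen's inequality and (19) give

$$
E\exp[\theta\{f(g)-Ef(g)\}]\le E\exp\{C_1\theta^2nD(Kg)/(2A^2)\}\le\exp(C_1Mk\theta^2).
$$

By Jensen's inequality, the same bound holds with $na$ in place of $f(g)$. Independence then gives $E\exp[\theta n\{D(g)-a\}]\le\exp(2C_1Mk\theta^2)$. For $\theta=\pm C_1^{-1/2}\min\{1,(t/k)^{1/2}\}$, the right side is at most $e^{2Mt}$. Markov's inequality yields (20) with $C_A=(2M+1)C_1^{1/2}$. ∎

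**Proof of Theorem 1.** Let $f(\theta)=F(\theta y/\sigma^*)-(1-a)$. This function is nondecreasing, and $\sigma^*/\hat\sigma=\sup\{\theta>0:f(\theta)\le0\}$.

The slopes of the convex function $D(\theta u^*)$ on $[0,(1+\zeta)/2]$ are nonnegative. They do not exceed the slope of its chord over $[(1+\zeta)/2,\zeta]$, which is at most $\omega$. Hence

$$
|D(\theta u^*)-D(u^*)|\le\omega|\theta-1|,\qquad0\le\theta\le(1+\zeta)/2 .\tag{A6}
$$

We have $\theta y/\sigma^*=\theta u^*+X(\theta\beta^*/\sigma^*)$ and $F(\theta u^*)=\theta^2-D(\theta u^*)$. On the same interval, (6), (A1) and (A6) give

$$
|f(\theta)-(\theta^2-1)|\le\delta+\omega|\theta-1|+\tau(\theta-1)_+ .
$$

Put $r_0=\delta/(2-\delta-\omega)$, so that $r_0\le\delta<1$. Then

$$
f(1-r_0)\le-r_0(2-r_0-\omega)+\delta\le0 .
$$

For $r_0<r\le(\zeta-1)/2$, since $\tau\le\delta$,

$$
f(1+r)\ge r(2-\omega-\delta)-\delta>0 .
$$

Thus $|\sigma^*/\hat\sigma-1|\le r_0$. It follows that $|\log(\hat\sigma/\sigma^*)|\le r_0/(1-r_0)$, which is (11). ∎

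**Proof of Theorem 2.** Let $g=\varepsilon/\sigma$, $R=\sigma^*/\sigma$ and $\zeta=A^{1/4}$, so that $g=Ru^*$. Let $\Omega$ be the event on which

$$
nD(A^{1/2}g)\le2A^2\Big(\frac{Ak}{A-1}+t\Big),\qquad n|D(g)-a|\le C_A\{(kt)^{1/2}+t\},\qquad|R-1|\le2(t/n)^{1/2}.\tag{A7}
$$

These inequalities fail with probabilities at most $e^{-t}$, $2e^{-t}$ and $2e^{-t}$, by (19), (20) and the chi-squared tail bounds of Laurent & Massart (2000, Lemma 1), respectively.

Below, $C_2$ and $C_3$ depend only on $A$. For small $c$, we have $1/\zeta\le R\le(1+\zeta)/2$ on $\Omega$. Hence $D(\zeta u^*)\le D(A^{1/2}g)$ and $\omega\le C_2(k+t)/n$. By (A6) with $\theta=R$, and since $k+t\le n$,

$$
|D(g)-D(u^*)|\le2C_2(k+t)t^{1/2}/n^{3/2}\le2C_2\{(kt)^{1/2}+t\}/n .
$$

Consequently $\delta\le\tau+C_3\{(kt)^{1/2}+t\}/n$. As $t\ge1$, we may choose $C_3$ so that this remains true after a change of at most $1/n$ in $a$. If $\tau\le c$ and $c$ is small enough, the conditions of Theorem 1 hold and $2-2\delta-\omega\ge2/A$. Now (11) gives (13). ∎

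**Proof of Theorem 3.** Let $j$ be the smallest $i\le I$ with $2^i\ge s$, or $j=I$ if there is none. Then $2^j\le2s$ and $k_j\ge\min(s^2,p/4,cn/8)$. Hence $s\ell_j/n$ is at most a constant multiple of $r_n(s)$.

Apply Theorem 2 for each $i\ge j$, with $t_i=t+\ell_i\le2t\ell_i$ in place of $t$. The corresponding value of $\tau$ is at most $4(A/\alpha)^2\rho(\infty)s\ell_i/n$. For small $c'$, we have $I\ge0$, $k_i+t_i\le cn$ and $\tau\le c$. The total probability of failure is at most

$$
5e^{-t}\sum_{i\le I}k_i/(ep)\le3e^{-t}\min(1,n/p).
$$

Outside the failure event, (13) gives

$$
|\log(\hat\sigma_i/\sigma^*)|\le C_0t\max(s,2^i)\ell_i/n\qquad(j\le i\le I).
$$

By (14), $|\log(\bar\sigma_j/\hat\sigma_j)|\le d_j$, and so $|\log(\bar\sigma_j/\sigma^*)|\le4C_0ts\ell_j/n$. For $i>j$ we have $2^i\ge s$, so the interval $[\hat\sigma_ie^{-d_i},\hat\sigma_ie^{d_i}]$ contains $\sigma^*$. Projection onto such an interval cannot increase the loss. Therefore $\bar\sigma$ obeys the same bound as $\bar\sigma_j$. ∎

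**Proof of Theorem 4.** Put $\delta=20r$. Since $t\le s\le m$, we have $\delta\le s\log(ep/s)/(2n)\le1/2$. Take $s$ disjoint sets of $\lfloor p/s\rfloor$ indices each. Draw $\beta$ by choosing one index uniformly and independently from each set, giving these coordinates the value $(\delta/s)^{1/2}$, and setting the others to zero. Let $G$ be an $n\times p$ matrix of independent standard normal variables, and let $g\sim N(0,I_n)$ be independent of $(G,\beta)$. We compare the null model $y=g$ with

$$
y=G\beta+\varepsilon,\qquad\varepsilon=(1-\delta)^{1/2}g .
$$

Let $h_l$ be the orthonormal Hermite polynomials. By Mehler's formula, the likelihood ratio of one row $(G_i,y_i)$, given $\beta$, is $\sum_{l\ge0}|\beta|_2^l\,h_l(G_i\beta/|\beta|_2)h_l(y_i)$. Under the null, the product of the ratios for $\beta$ and $\tilde\beta$ has mean $\sum_l(\beta'\tilde\beta)^l=(1-\beta'\tilde\beta)^{-1}$.

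For two independent draws, $\beta'\tilde\beta=\delta N/s$, where $N$ is binomial with mean at most $2s^2/p$. Since $(1-x)^{-1}\le e^{2x}$ on $[0,1/2]$, the likelihood ratio $L$ of the mixture satisfies

$$
E_0L^2=E(1-\delta N/s)^{-n}\le E(1+pt/s^2)^N\le e^{2t}.
$$

Thus $E_0(L^2\mid G)\le4e^{2t}$ with probability at least $3/4$. As $G$ has the same law in both models, $L$ is also the likelihood ratio conditional on $G$.

The singular values of an $n\times m$ standard Gaussian matrix lie within $m^{1/2}+x$ of $n^{1/2}$ with probability at least $1-2e^{-x^2/2}$ (Davidson & Szarek, 2001, Theorem II.13). Take $x^2=2m\log(ep/m)+4$, so that $m^{1/2}+x\le n^{1/2}/4$. A union bound shows that, with probability at least $1-2e^{-2}$,

$$
|b|_2^2/2\le|Gb|_2^2/n\le2|b|_2^2\qquad\text{whenever }|b|_0\le m .
$$

Fix a matrix $G$ with both properties, and let $X$ be its column-normalized version. Then (15) holds with constants $1/4$ and $4$, and each $G\beta$ equals $X\beta^*$ for some $\beta^*$ with $|\beta^*|_0=s$.

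Under the null, $\sigma^*=|y|_2/n^{1/2}$. By (16) and the Cauchy–Schwarz inequality, the event $|\log(n^{1/2}\tilde\sigma/|y|_2)|\ge r$ has probability at most $1/8$ under the mixture. Given $\beta$, the events $g'G\beta\ge0$ and $|g|_2^2\le2n$ are independent, and each has probability at least $1/2$. When both occur,

$$
\log(|y|_2/|\varepsilon|_2)\ge\tfrac12\log\{1+|G\beta|_2^2/(2n)\}\ge\tfrac12\log(1+\delta/4)\ge\delta/10=2r .
$$

Hence $\log(\tilde\sigma/\sigma^*)\ge r$ with probability at least $1/4-1/8$ under the mixture, and so under at least one of its components. ∎

**Proof of Corollary 1.** Under (18), $x=s/n^{1/2}\to0$, and

$$
n^{1/2}r_n(s)=x\log(ep/n)+x\log(1/x^2)\to0 .
$$

For the stated choices of $t$, Theorem 3 gives $n^{1/2}\log(\bar\sigma/\sigma^*)\to0$ in probability. Since $n(\sigma^*/\sigma)^2\sim\chi_n^2$, (17) follows.

Conversely, suppose that (17) holds for all sequences, and fix one sequence $(X,\beta^*,\sigma)$. In the submodel $(\beta^*,\theta\sigma)$, the entries of $(y-X\beta^*)/\sigma$ are independent $N(0,\theta^2)$ variables. By assumption, $\tilde\sigma/\sigma$ is a regular estimator of $\theta$ at $\theta=1$, and its normal limit has variance equal to the inverse Fisher information. Such an estimator is asymptotically linear in the score (van der Vaart, 1998, Lemma 8.14). That is, $\tilde\sigma/\sigma-1=\{(\sigma^*/\sigma)^2-1\}/2+o_P(n^{-1/2})$. Therefore

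$$
n^{1/2}\log(\tilde\sigma/\sigma^*)\to0\quad\text{in probability, along every sequence.}\tag{A8}
$$

If (18) fails, then $s\log(ep/n)\ge bn^{1/2}$ along a subsequence, for some $0<b\le1/2$. Put $s_1=\min[s,\lceil n^{1/2}/\{2\log(ep/n)\}\rceil]$. For large $n$ in the subsequence, $s_1\le n^{1/2}$ and $s_1\log(ep/n)\ge bn^{1/2}$, while

$$
s_1\log(ep/s_1)\le n^{1/2}+\log(ep)+n^{1/2}\log n=o(n).
$$

Apply Theorem 4 with $s=m=s_1$ and $t=1$. As $\log(1+p/n)\ge\{\log(ep/n)\}/2$, we have $r\ge b/(80n^{1/2})$. By (A8), condition (16) eventually holds for the resulting designs. The conclusion of Theorem 4 then contradicts (A8). ∎

**Proof of Corollary 2.** The residual equals $X(\beta^*-\hat\beta^{(\mathrm{sl})})+\varepsilon$. On $\Omega$, the proof of Theorem 2 is deterministic and applies to every coefficient vector, including $\beta^*-\hat\beta^{(\mathrm{sl})}$. For this vector, (9) and (10) give $\tau\le2(\lambda_0/\lambda_1)\tau_*^2/(1-\tau_*^2)$. Substitute this in (13). ∎

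For Theorem 5, write $Q(u,b)/2=f(b)+\lambda_0|b|_1$, where $\nabla f(b)=-X'(u-Xb)/n-\psi(b)$. The function $f$ is piecewise quadratic, with Hessian between $-I_p/\gamma$ and $pI_p$, so $\nabla f$ is $p$-Lipschitz. Call $b$ *$\eta$-critical* if the set $\nabla f(b)+\lambda_0\partial|b|_1$ contains a vector of Euclidean norm at most $\eta$.

A step $b\mapsto b^+$ of (7) minimizes $\nabla f(b)'(x-b)+p|x-b|_2^2/2+\lambda_0|x|_1$ over $x$. The strong convexity of this function and its first-order condition give, respectively,

$$
Q(u,b^+)\le Q(u,b)-p|b^+-b|_2^2,\qquad b^+\text{ is }(2p|b^+-b|_2)\text{-critical}.\tag{A9}
$$

We need the following lemma, which adapts the sparse convexity arguments of Zhang (2010) and Zhang & Zhang (2012).

**Lemma 1.** *Suppose that (15) holds and $\gamma\kappa_-\ge2$. Let $u=v+Xw$, $\epsilon>0$ and $0<\eta\le\lambda_0/4$, and assume that*

$$
\Delta=D(4v)+4J(w)+2\epsilon\le m\lambda_0^2/(60\kappa_+).
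$$

*If $b$ is $\eta$-critical and $Q(u,b)\le F(u)+\epsilon$, then $|b|_0\le m/2$ and $Q(u,b)\le F(u)+\gamma\eta^2$.*

**Proof of Lemma 1.** Put $h=b-w$. By (3) and (A1),

$$
4v'Xh/n\le D(2v)+|Xh|_2^2/n+J(h),\qquad J(b)\ge J(h)-J(w).
$$

Insert these in $Q(u,b)\le Q(u,w)+\epsilon=|v|_2^2/n+J(w)+\epsilon$. This gives $|Xh|_2^2/n+J(h)\le\Delta$, and hence $J(b)\le2\Delta$. Each coordinate with $|b_j|>\lambda_0/2$ contributes at least $\lambda_0^2/2$ to $J(b)$, so there are at most $4\Delta/\lambda_0^2$ such coordinates.

If $0<|b_j|\le\lambda_0/2$, then criticality and $\gamma\ge2$ imply

$$
\mathrm{sgn}(b_j)x_j'(v-Xh)/n\ge\lambda_0-\lambda_0/(2\gamma)-\eta\ge\lambda_0/2 .
$$

Take any $l\le m$ such indices. Let $d_j=\lambda_0\,\mathrm{sgn}(b_j)/(5\kappa_+)$ on these indices and $d_j=0$ elsewhere, and put $z=l\lambda_0^2/(5\kappa_+)$. Then $|Xd|_2^2/n\le z/5$ and $J(d)\le2z$. By (3),

$$
\frac z2\le\frac{(Xd)'(v-Xh)}n\le\frac{D(4v)+z/5+2z}8+\frac{z/5+\Delta}2\le\frac{5\Delta+3z}8 .
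$$

Thus $l\le25\kappa_+\Delta/\lambda_0^2<m$. Since $l=m$ is excluded, this bounds the total number of such indices. Therefore $|b|_0\le29\kappa_+\Delta/\lambda_0^2\le m/2$.

Now let $0<\epsilon'\le\epsilon$, and run (7) from a point with $Q\le F(u)+\epsilon'$. By (A9), we reach an $\eta$-critical point $\tilde b$ with $Q(u,\tilde b)\le F(u)+\epsilon'$. By the first part, $|\tilde b|_0\le m/2$. On the union of the supports of $b$ and $\tilde b$, the function $f$ is strongly convex with modulus $\kappa_--1/\gamma\ge1/\gamma$. Hence

$$
Q(u,\tilde b)\ge Q(u,b)-2\eta|\tilde b-b|_2+|\tilde b-b|_2^2/\gamma\ge Q(u,b)-\gamma\eta^2 .
$$

Letting $\epsilon'\to0$ completes the proof. ∎

**Proof of Theorem 5.** Condition (15) forces $m\le n$, and $J(w)\le\gamma\lambda_0^2s$ whenever $|w|_0\le s$. For small $c_1$, Theorem 2 therefore applies with $a=D(g_1)$ and $\tau\le\gamma\lambda_0^2s\le c$. We work on $\Omega$, and require in addition that $g_1$ satisfy the first inequality of (A7) and $|g_1|_2^2\le3n/2$. The resulting event has probability at least $1-7e^{-t}$.

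Consider a grid point with $\sigma_i\ge1$ in the first run, or $\sigma_i\ge4\sigma/5$ in the second. Take $(v,w)=(g_1/\sigma_i,0)$ or $(\varepsilon/\sigma_i,\beta^*/\sigma_i)$, respectively. Since $A^{1/2}\ge5$, the quantity $nD(4v)$ is at most a constant multiple of $k+t$. Also, $n\lambda_0^2\ge2A^2$. For small $c_1$, the conditions of Lemma 1 thus hold with $\epsilon=7/n$ and $\eta=(\gamma n)^{-1/2}$.

We claim that at these grid points, as long as all earlier values of $Q_i$ are at most 2,

$$
F(u_i)\le Q_i\le F(u_i)+1/n .\tag{A10}
$$

This holds for $i=0$, because $Q_0\le1/n$. If it holds at $i-1$, then (A1) and the monotonicity of $F$ give

$$
Q\{u_i,(1+1/n)b^{(i-1)}\}\le(1+1/n)^2Q_{i-1}\le Q_{i-1}+6/n\le F(u_i)+7/n .
$$

By (A9), each step other than the last lowers $Q$ by more than $1/(4\gamma np)$. The iteration therefore stops within $28\gamma p+1$ steps, at an $\eta$-critical point. Lemma 1 gives (A10) at $i$.

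In the first run, (A10) gives $Q_i\le3/2+1/n\le2$ inductively. Hence $a-1/n\le\tilde a\le a$.

Write $\hat\sigma(a')$ for the estimator (4) with constant $a'$. By Theorem 2, both $\hat\sigma(\tilde a)$ and $\hat\sigma(\tilde a+1/n)$ satisfy (13). For small $c_1$, this and (A7) give $\hat\sigma(\tilde a)/(1+1/n)\ge4\sigma/5$ and $|\tilde a|\le1/2$. In particular, the second run does not stop at $i=0$.

If the second run has not stopped by $i-1$, then $F(u_{i-1})\le Q_{i-1}\le1-\tilde a\le2$. Thus $\sigma_{i-1}\ge\hat\sigma(\tilde a)$ and $\sigma_i\ge4\sigma/5$, so (A10) holds at $i$. As $\sigma_i\to0$, the run must stop. At the stopping index, $F(u_i)>1-\tilde a-1/n$. Consequently

$$
\hat\sigma(\tilde a)/(1+1/n)\le\hat\sigma^{(\mathrm{path})}\le\hat\sigma(\tilde a+1/n),
$$

and the error bound follows from (13). The two runs visit $O\{n\log(n+|y|_2/\sigma)\}$ grid points, which gives the bound on the number of steps. ∎

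## References

Baraud, Y., Giraud, C. & Huet, S. (2009). Gaussian model selection with an unknown variance. *Ann. Statist.* **37**, 630–672.

Bellec, P. C., Lecué, G. & Tsybakov, A. B. (2018). Slope meets lasso: improved oracle bounds and optimality. *Ann. Statist.* **46**, 3603–3642.

Belloni, A., Chernozhukov, V. & Wang, L. (2011). Square-root lasso: pivotal recovery of sparse signals via conic programming. *Biometrika* **98**, 791–806.

Birgé, L. & Massart, P. (2001). Gaussian model selection. *J. Eur. Math. Soc.* **3**, 203–268.

Brown, L. D. & Low, M. G. (1996). A constrained risk inequality with applications to nonparametric functional estimation. *Ann. Statist.* **24**, 2524–2535.

Carpentier, A., Collier, O., Comminges, L., Tsybakov, A. B. & Wang, Y. (2022). Estimation of the $\ell_2$-norm and testing in sparse linear regression with unknown variance. *Bernoulli* **28**, 2744–2787.

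Collier, O., Comminges, L. & Tsybakov, A. B. (2017). Minimax estimation of linear and quadratic functionals on sparsity classes. *Ann. Statist.* **45**, 923–958.

Comminges, L., Collier, O., Ndaoud, M. & Tsybakov, A. B. (2021). Adaptive robust estimation in sparse vector model. *Ann. Statist.* **49**, 1347–1377.

Davidson, K. R. & Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, vol. 1, pp. 317–366. North-Holland.

Derumigny, A. (2018). Improved bounds for square-root lasso and square-root slope. *Electron. J. Statist.* **12**, 741–766.

Dicker, L. H. (2014). Variance estimation in high-dimensional linear models. *Biometrika* **101**, 269–284.

Hayakawa, R. (2020). Noise variance estimation using asymptotic residual in compressed sensing. arXiv:2009.13678.

Ingster, Yu. I., Tsybakov, A. B. & Verzelen, N. (2010). Detection boundary in sparse regression. *Electron. J. Statist.* **4**, 1476–1526.

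Laurent, B. & Massart, P. (2000). Adaptive estimation of a quadratic functional by model selection. *Ann. Statist.* **28**, 1302–1338.

Lepski, O. V. (1991). On a problem of adaptive estimation in Gaussian white noise. *Theory Probab. Appl.* **35**, 454–466.

Maurey, B. (1991). Some deviation inequalities. *Geom. Funct. Anal.* **1**, 188–197.

Pisier, G. (1986). Probabilistic methods in the geometry of Banach spaces. In *Probability and Analysis*, Lecture Notes in Mathematics 1206, pp. 167–241. Springer.

Rousseeuw, P. & Yohai, V. (1984). Robust regression by means of S-estimators. In *Robust and Nonlinear Time Series Analysis*, Lecture Notes in Statistics 26, pp. 256–272. Springer.

Šidák, Z. (1967). Rectangular confidence regions for the means of multivariate normal distributions. *J. Am. Statist. Assoc.* **62**, 626–633.

Sun, T. & Zhang, C.-H. (2012). Scaled sparse linear regression. *Biometrika* **99**, 879–898. arXiv:1104.4595.

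Sun, T. & Zhang, C.-H. (2013). Sparse matrix inversion with scaled lasso. *J. Mach. Learn. Res.* **14**, 3385–3418.

van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.

Verzelen, N. (2012). Minimax risks for sparse regressions: ultra-high dimensional phenomenons. *Electron. J. Statist.* **6**, 38–90.

Verzelen, N. & Gassiat, E. (2018). Adaptive estimation of high-dimensional signal-to-noise ratios. *Bernoulli* **24**, 3683–3710.

Wang, Z., Liu, H. & Zhang, T. (2014). Optimal computational and statistical rates of convergence for sparse nonconvex learning problems. *Ann. Statist.* **42**, 2164–2201.

Yu, G. & Bien, J. (2019). Estimating the error variance in a high-dimensional linear model. *Biometrika* **106**, 533–546.

Zhang, C.-H. (2010). Nearly unbiased variable selection under minimax concave penalty. *Ann. Statist.* **38**, 894–942.

Zhang, C.-H. & Huang, J. (2008). The sparsity and bias of the lasso selection in high-dimensional linear regression. *Ann. Statist.* **36**, 1567–1594.

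Zhang, C.-H. & Zhang, T. (2012). A general theory of concave regularization for high-dimensional sparse estimation problems. *Statist. Sci.* **27**, 576–593.
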